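# Generator Size and Inference Queries in Amortized Equilibrium Solvers

Claude

*Autonomous unpublished manuscript*

## Abstract

An amortized equilibrium solver is trained once on a family of pseudo-games and then asked for generalized Nash equilibria (GNE) of individual instances. We determine, up to logarithmic factors, how the size of its trained generator trades off against the number of queries it makes at inference time. We consider pseudo-games with $d+1$ players and scalar actions, whose instances differ in $d$ linear payoff coefficients. With a generator of $S$ bits, solving every instance to accuracy $1/K$ takes $\tilde\Theta((K^d/S)^{1-1/d})$ queries. If only most instances must be solved, the optimal tradeoff has jumps and plateaus. As $S$ passes $K^k$, for each $k=1,\dots,d-1$, the query cost falls by a factor of about $K^{k/d}$, and it then stays flat over a polynomial range of sizes. One consequence is that no algorithm makes substantially better use of about $S^{1/d}$ queries than of $O(\log S)$ queries. In ordinary games there is no such plateau.

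## 1 Introduction

Models of emission caps, shared networks and competitive markets are often **pseudo-games**: what one player is allowed to do depends on what the others do (Arrow and Debreu, 1954; Facchinei and Kanzow, 2010). A **generalized Nash equilibrium (GNE)** is a feasible profile at which every player's action is optimal among those left open to them.

Goktas et al. (2023) proposed amortizing the computation of GNE over a family of instances. Their Generative Adversarial Equilibrium Solver (GAES) trains a generator, which maps an instance to a profile, against a discriminator, which searches for best responses. In one experiment they fix a model of the Kyoto mechanism and vary only the linear coefficient in each country's revenue. In another they use the generator to soft start tâtonnement in the Scarf economy, and the refinement makes the answer worse. They contrast this with games, where soft starts help (Duan et al., 2021).

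Such a solver has two resources: what it stored during training, and what it can still ask about the model once an instance arrives. We ask how one can be exchanged for the other, and whether the answer distinguishes pseudo-games from games.

### 1.1 Contributions

As in the Kyoto experiment, we let instances differ in linear payoff coefficients. We fix their number $d\ge2$ and seek profiles within $1/K$ of the best response to them. The two obvious solvers either store a table of about $K^d$ equilibria, or store nothing and make about $K^{d-1}$ queries. We find the whole tradeoff between these extremes.

When every instance must be solved, the two resources multiply. With $S$ bits and $T$ queries the best accuracy is $S^{-1/d}T^{-1/(d-1)}$, up to logarithms (Theorem 1).

When a small fraction of instances may be missed, the cost for $S=K^s$ and non-integer $s\in(0,d)$ is (Theorem 2)
$$\tilde\Theta\Big(K^{\min\{(d-s)(1-1/d),\ d-1-\lfloor s\rfloor\}}\Big).$$
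For example, when $d=3$ the query costs are as follows, up to logarithms.

| Size $K^s$ | Every instance | Most instances |
|---|---|---|
| $0<s<1$ | $K^{2-2s/3}$ | $K^{2-2s/3}$ |
| $1<s\le 3/2$ | $K^{2-2s/3}$ | $K$ |
| $3/2\le s<2$ | $K^{2-2s/3}$ | $K^{2-2s/3}$ |
| $2<s<3$ | $K^{2-2s/3}$ | $1$ |

In games, an elementary search solves most instances with $O(\log K)$ queries and no generator. The polynomial costs in the last column are therefore caused by the coupled constraints. Corollary 1 turns this into a limit on soft starts that applies to every refinement algorithm.

### 1.2 Additional Related Work

The closest results concern a single fixed-point problem with no training. Its query complexity in dimension $d$ is $\Theta(K^{d-1})$, both deterministically (Hirsch et al., 1989; Chen and Deng, 2008) and with randomization (Chen and Teng, 2007). Brânzei and Li (2022) trade queries against rounds of adaptivity.

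Our model of training is that of function inversion with preprocessing (Hellman, 1980; Yao, 1990). For bimatrix games, Ben Daniel (2026) studies advice and oblivious equilibrium search, and Sun et al. (2026) learn to choose solvers under a budget of operator calls. To our knowledge, neither of our tradeoffs was previously known, even in games. Borrowed proof techniques are credited where they are used.

## 2 Preliminaries

### 2.1 Notation

We write $[d]=\{1,\dots,d\}$, and $\|\cdot\|$ is the maximum norm. We set $\mathrm{clip}_w(r)=\max\{-w,\min\{r,w\}\}$ and $\mathrm{clip}=\mathrm{clip}_1$, applied coordinatewise. Constants may depend on $d$ and on the numbers $\Lambda,\eta$ below. A tilde hides powers of $\log K$, and $K$ is sufficiently large.

### 2.2 Pseudo-Games

A **base pseudo-game** $\Gamma$ has players $0,1,\dots,d$. Player $i$ has a payoff $u_i:[0,1]^{d+1}\to\mathbb R$ and a non-empty feasible interval $[l_i(a_{-i}),h_i(a_{-i})]\subseteq[0,1]$. If every interval is always $[0,1]$, then $\Gamma$ is a **game**.

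In the **instance** $\theta\in[0,1]^d$, each player $i\in[d]$ has payoff $u_i(a)+\theta_ia_i$. Player $0$, who may be thought of as a seller or regulator, has the same payoff in all instances.

**Assumption 1.** For every player $i$: 1. (Strong concavity) $u_i$ is differentiable and $1$-strongly concave in $a_i$; and 2. (Lipschitz continuity) $\partial u_i/\partial a_i$, $l_i$ and $h_i$ are $\Lambda$-Lipschitz, where $\Lambda\ge1$.

This assumption is in force throughout. The best response $b_i(a_{-i},\theta_i)$ is the median of $l_i$, $h_i$ and the maximizer over $[0,1]$. Hence it is $\Lambda$-Lipschitz in $a_{-i}$, and it is nondecreasing and $1$-Lipschitz in $\theta_i$. A GNE is a fixed point of $b$, and one exists by Brouwer's theorem. A **$\delta$-GNE** is a profile with $\|a-b(a,\theta)\|\le\delta$. We put $\delta=1/K$.

The **exploitability** of a feasible profile is the sum of the players' gains from best responding. By strong concavity, a feasible profile with exploitability at most $\delta^2/2$ is a $\delta$-GNE.

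### 2.3 Mathematical Preliminaries

We use two classical facts.

**Cubical Sperner lemma** (Kuhn, 1960). Give each point $x$ of a uniform grid on $[0,1]^d$ bits $\sigma_1,\dots,\sigma_d$, with $\sigma_i=1$ when $x_i=0$ and $\sigma_i=0$ when $x_i=1$. Label $x$ by the least $i$ with $\sigma_i=0$, or by $d+1$ if there is none. In the standard triangulation of the grid, an odd number of simplices are **complete**, meaning that they carry all $d+1$ labels.

**Hopf's theorem** (see Milnor, 1965). For $d\ge2$, a continuous map of degree zero from the boundary of a $d$-cube to the sphere $S^{d-1}$ extends continuously to the cube.

## 3 Amortized Computation of Equilibrium Mappings

An **$(S,T)$-solver** has two phases, which may share random coins.

1. **Training** has unrestricted access to $\Gamma$ and outputs a string of $S$ bits, the **generator**.
2. **Inference** receives the generator and $\theta$, makes at most $T$ adaptive queries, and outputs a profile.

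A **query** at $a$ reveals each player's feasible interval and the function $u_i(\cdot,a_{-i})$. One query thus simulates a payoff evaluation, a simultaneous gradient step, or a call to an exact discriminator. A network with $S$ bits of trained weights, followed by $T$ such steps, is an $(S,T)$-solver.

Fix a failure probability $\eta>0$. Let $T_{\rm all}(S)$ be the least $T\ge1$ for which some $(S,T)$-solver outputs a $\delta$-GNE with probability at least $1-\eta$, for every $\Gamma$ and every $\theta$. Define $T_{\rm most}(S)$ in the same way, except that the probability is also taken over a uniformly random $\theta$.

The following observation eliminates player $0$ and isolates the role of $\theta$. For $x\in[0,1]^d$ and $i\in[d]$, put
$$a(x)=(b_0(x),x),\qquad \bar b_i(x,\theta_i)=b_i(a(x)_{-i},\theta_i),\qquad g_i(x)=-\frac{\partial u_i}{\partial a_i}(a(x)).$$
Two queries evaluate all of these at $x$, and $\bar b_i$ and $g_i$ are $\lambda$-Lipschitz in $x$, where $\lambda=\Lambda^2$. We identify $x$ with $a(x)$, so $x$ is a $\delta$-GNE exactly when $\|x-\bar b(x,\theta)\|\le\delta$.

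**Observation 1.** (i) If $p<p'$ and the inequality $\bar b_i(x,\theta_i)>x_i$ holds at exactly one of $\theta_i=p$ and $\theta_i=p'$, then $g_i(x)\in[p,p']$. (ii) If player $i\in[d]$ is strictly inside their feasible interval at a GNE $x$, then $g_i(x)=\theta_i$.

## 4 Size and Query Complexity

In the theorems, $d\ge2$, $\Lambda\ge\Lambda_0(d)$ and $0<\eta\le\eta_0(d)$ are fixed. Only the lower bounds need the restrictions on $\Lambda$ and $\eta$. All proofs are in Appendix A.

### 4.1 Inference Algorithms

Our first algorithm, **parity bisection**, repeatedly passes to a subcube containing an odd number of complete simplices. It splits each parity into polylogarithmically many terms indexed by rectangles of parameters. Most terms are cheap to compute with queries, and the generator stores the others.

Our second algorithm, **lookup-or-search**, distinguishes two kinds of equilibria. If at most $k$ of the players $1,\dots,d$ are inside their intervals, the equilibrium solves many instances and is worth storing. If more than $k$ are inside, it satisfies $k+1$ equations $g_i(x)=\theta_i$ and lies in a set small enough to search.

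### 4.2 Worst-case bounds

**Theorem 1 (Solving Every Instance).** For $1\le S\le K^d$,
$$T_{\rm all}(S)=\tilde\Theta\big((K^d/S)^{1-1/d}\big).$$
The upper bound is attained by a deterministic solver that never fails. The lower bound holds even for games.

This is the cost of solving a fixed-point problem from scratch in a cube of side $S^{-1/d}$. An optimal generator is therefore worth as much as a warm start that confines the search to such a cube.

### 4.3 Distributional bounds

**Theorem 2 (Solving Most Instances).** There is a constant $C$ such that, for $k\in\{0,\dots,d-1\}$ and $CK^k\log K\le S\le K^{k+1}/C$,
$$T_{\rm most}(S)=\tilde\Theta\Big(\min\big\{(K^d/S)^{1-1/d},\ K^{d-1-k}\big\}\Big).$$
For $S\ge CK^{d-1}\log K$, we have $T_{\rm most}(S)=O(\log K)$. The lower bounds hold even when all constraints are caps, that is, $l_i\equiv0$.

For $1\le k\le d-1$, increasing $S$ by a logarithmic factor near $K^k$ thus divides the query cost by $\tilde\Theta(K^{k/d})$. Further growth saves only logarithmic factors until $S$ reaches $K^{kd/(d-1)}$.

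**Corollary 1 (A Plateau for Soft Starts).** There is a constant $C'$ such that, for large $S$ and every $T$ with
$$C'\log S\le T\le S^{1/d}/\log^{C'}S,$$
the best accuracy that an $(S,T)$-solver can guarantee on most instances is $S^{-1/(d-1)}$, up to a power of $\log S$. For games, the same budget achieves accuracy $e^{-\Omega(T)}$.

**Remark 1.** By Markov's inequality, the lower bounds of Theorem 2 apply to any solver with feasible outputs and expected exploitability at most $\eta\delta^2/2$. Expected exploitability is the objective of GAES. Our matching upper bounds concern $\delta$-GNE, and we do not claim tight exponents for exploitability.

## 5 Conclusion

We have found the optimal exchange between generator size and inference queries for families with linear payoff parameters. Asking only for most instances removes the need for a generator in games. In pseudo-games it brings a polynomial saving only in certain ranges of generator size.

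The results are information-theoretic and hold in fixed dimension. The optimal solvers are data structures, and we do not show that gradient training finds them. The corresponding tradeoffs for multidimensional convex feasible sets, which arise in exchange economies and the full Kyoto model, are left open.

## A Omitted Results and Proofs

We prove the upper bounds first. We then construct a hard search problem on flows, turn it into a vector field, and place many independent copies in one pseudo-game.

**Proof of Observation 1.** By strict concavity, $\bar b_i(x,\theta_i)>x_i$ holds exactly when $x_i<l_i$, or when $x_i<h_i$ and $\theta_i>g_i(x)$. The endpoints are evaluated at $a(x)$ and do not depend on $\theta$. This gives (i). Part (ii) is the first-order condition. ∎

### A.1 Upper Bounds

In this subsection, $N$ is the least power of two with $N\ge(\lambda+2)K$. The grid has spacing $1/N$, and all dyadic intervals and cubes have side at least $1/N$.

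The first lemma combines bisection (Hirsch et al., 1989; Chen and Deng, 2008) with the dyadic decomposition used in range counting (Bentley, 1980).

**Lemma 1 (Parity Bisection).** For every $\tau\ge1$, a deterministic solver solves every instance with $S=O(K^d\tau^{-d/(d-1)}\log^{d+3}K)$ and $T=O(\tau\log^{d+2}K)$.

**Proof.** *Labels.* Round $\theta$ to the grid, which changes $\bar b$ by at most $1/N$. At a grid point $x$, set $\sigma_i=1$ if $x_i=0$ or $\bar b_i(x,\theta_i)>x_i$, and set $\sigma_i=0$ otherwise. The cubical Sperner lemma applies.

On a complete simplex, each function $\bar b_i-x_i$ is nonnegative at one vertex and nonpositive at another. So each vertex has error at most $(\lambda+2)/N\le\delta$ for the original $\theta$.

For a dyadic cube $Q$, let $D_Q(\theta)\in\mathbb F_2$ be the parity of the number of complete simplices in $Q$. A cube of odd parity has a child of odd parity. It therefore suffices to evaluate $O(\log N)$ parities and inspect the final grid cell.

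Call a $(d-1)$-simplex with labels $1,\dots,d$ a *door*. A complete simplex has one door, and any other simplex has zero or two. Hence
$$D_Q=\sum_Z\chi_{Q,Z},$$
where $Z$ ranges over the grid cells of $Q$ touching $\partial Q$, and $\chi_{Q,Z}(\theta)$ is the parity of the number of doors in $Z\cap\partial Q$.

*Decomposing the parameter.* For a function $F$ of one variable, set $\Delta_*F=F(0)$. For a dyadic interval $I=[p,p']$, set $\Delta_IF=F(p')-F(p)$. Each grid value $F(y)$ is the sum of $\Delta_*F$ and $O(\log N)$ terms $\Delta_IF$. Doing this in each coordinate writes $D_Q(\theta)$ as a sum of $O(\log^dN)$ mixed differences $\Delta_RD_Q$. Here $R=(I_1,\dots,I_d)$, and each $I_i$ is a dyadic interval or $*$.

Call a dyadic cube $Z\subseteq Q$ of side $\rho$ *live* for $(Q,R)$ if it touches $\partial Q$ and, for each $I_i\ne*$, the value of $g_i$ at its center is within $\lambda\rho$ of $I_i$.

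Suppose that a grid cell $Z$ has $\Delta_R\chi_{Q,Z}\ne0$. For each $I_i\neq *$, the bit $\sigma_i$ at some vertex of $Z$ must then differ between the endpoints of $I_i$. By Observation 1, $Z$ and all its ancestors in $Q$ are live. Thus $\Delta_RD_Q$ can be computed by a top-down search that expands only live cubes.

Call $(Q,R)$ *heavy* if it has more than $\tau$ live cubes of some one side length. The generator lists the heavy pairs with their values $\Delta_RD_Q$, at $O(\log N)$ bits each. Any other pair costs $O(\tau\log N)$ queries. This proves the bound on $T$.

*Counting heavy pairs.* Fix the side $r$ of $Q$, the side $\rho$ of the live cubes, and the shape of $R$, meaning the positions of its stars and the lengths of its intervals. There are $O(\log^{d+2}N)$ such choices.

At most $2d(r/\rho)^{d-1}$ subcubes of side $\rho$ touch $\partial Q$. Heaviness at this side length therefore requires $\rho/r=O(\tau^{-1/(d-1)})$. Each subcube is live for $O((\rho N)^d)$ choices of $R$ with the given shape. The number of live triples $(Q,R,Z)$ is consequently at most
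$$r^{-d}\cdot2d(r/\rho)^{d-1}\cdot O((\rho N)^d)=O(N^d\rho/r)=O(N^d\tau^{-1/(d-1)}).$$
Dividing by $\tau$ bounds the number of heavy pairs, and the bound on $S$ follows. ∎

**Lemma 2 (Lookup-or-Search).** For $0\le k\le d-1$, a deterministic solver solves all but an $\eta$ fraction of instances with $S=O(K^k\log K)$ and $T=O(K^{d-1-k}\log K)$.

**Proof.** *Search.* For each $J\subseteq[d]$ of size $k+1$, explore the dyadic cubes from the top down. Keep a cube of side $\rho$ only if its center $x$ satisfies $|g_i(x)-\theta_i|\le\lambda\rho$ for all $i\in J$. Test the center of each kept grid cell.

If some GNE has more than $k$ players of $[d]$ inside their intervals, Observation 1 shows that this finds a $\delta$-GNE. For uniform $\theta$, a given cube is kept with probability at most $(2\lambda\rho)^{k+1}$. The expected cost is therefore $O(\sum_\rho\rho^{k+1-d})=O(N^{d-1-k}\log N)$. Aborting at $2/\eta$ times this bound loses at most an $\eta/2$ fraction of instances.

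*Lookup.* A *type* consists of a set $J\subseteq[d]$ of size $k$ and signs $\varepsilon_i$ for $i\notin J$. A GNE has this type if every $i\notin J$ plays their upper endpoint when $\varepsilon_i=1$ and their lower endpoint when $\varepsilon_i=-1$. There are at most $3^d$ types, and every GNE with at most $k$ interior players has one.

Let $q=\lceil2d3^d/\eta\rceil$. For each type, partition the parameter cube into bricks with side $1/N$ in the coordinates of $J$ and side $1/q$ in the others. Mark a brick if it contains a parameter $\tilde\theta$ with a GNE $\tilde x$ of this type. For each marked brick, store one such $\tilde x$, rounded to the grid. This takes $O(N^k\log N)$ bits. At inference, test the $O(1)$ stored points whose bricks match $\theta$ in the coordinates of $J$.

Arrange the bricks into chains under translation by $\varepsilon/q$, where $\varepsilon_i=0$ for $i\in J$. Suppose that the brick containing $\theta$ comes after a marked brick in its chain, with associated $\tilde\theta$ and $\tilde x$. Then $|\theta_i-\tilde\theta_i|\le1/N$ for $i\in J$, and $\varepsilon_i(\theta_i-\tilde\theta_i)\ge0$ for $i\notin J$. Best responses are monotone in $\theta_i$, so the players outside $J$ are still best responding at $\tilde x$. The stored point thus has error at most $(\lambda+2)/N$.

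An instance with a GNE of this type can therefore be missed only if it lies in the first marked brick of a chain. There are at most $dN^kq^{d-k-1}$ chains, so these bricks have total volume at most $d/q$. Summing over types gives at most $\eta/2$. ∎

### A.2 Lower Bounds

We begin with a random integer flow on the hypercube graph $\{0,1\}^m$, where $m\ge2$. Let $\pi_{p,p'}$ be the unit flow from $p$ to $p'$ along the path that corrects bits from left to right. For each square face $F$, fix a unit circulation around it, also written $F$. Put $\nu=1600m^2$ and
$$f=\pi_{0,t}+\sum_F\xi_FF,$$
where the **sink** $t\in\{0,1\}^m$ and the coefficients $\xi_F\in[\nu]$ are independent and uniform. Every edge carries at most $m\nu$ units. A **probe** of a vertex reveals the flow on its incident edges. Set $n=\lfloor2^m/(400(m+1))\rfloor$.

The next proof moves the sink along a path, as in the Tseitin lower bounds of Göös and Pitassi (2014). The path goes through a random midpoint, as in Valiant (1982).

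**Lemma 3 (Hidden Sink).** An algorithm making $n$ probes probes $t$ with probability at most $1/100$.

**Proof.** We may assume that the algorithm is deterministic. Draw independent uniform vertices $y,t'$, and set $f'=f+\pi_{t,y}+\pi_{y,t'}$.

The flow $\pi_{0,t}+\pi_{t,y}+\pi_{y,t'}-\pi_{0,t'}$ comes from a closed walk of length at most $4m$. Sort its steps by direction, using at most $8m^2$ adjacent swaps. Each swap changes the flow by one square, and the sorted walk has zero flow. So this flow is a signed sum of at most $8m^2$ squares. Conditionally on $(t,y,t')$, the law of $f'$ is therefore within total variation $8m^2/\nu=1/200$ of that of $\pi_{0,t'}+\sum_F\xi_FF$.

The runs on $f$ and $f'$ agree until they probe a vertex of $\pi_{t,y}$ or $\pi_{y,t'}$. If the run on $f$ probes $t$, then one of two events occurs:

- the run on $f$ probes a vertex of $\pi_{y,t'}$; or
- the run on $f'$ probes a vertex of $\pi_{t,y}$.

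Each path consists of $m+1$ individually uniform vertices, counting repetitions. Since $f$ is independent of $(y,t')$, the first event has probability at most $n(m+1)2^{-m}\le1/400$. The flow $\pi_{0,t'}+\sum_F\xi_FF$ is independent of $(t,y)$, so the second event has probability at most $1/400+1/200$. ∎

To handle the generator we enumerate its possible values, as is standard for help bits (cf. Nisan et al., 1999), and use the martingale method of Drucker (2012).

**Lemma 4 (Many Sinks).** Take $M\ge2S+4$ independent flows with sinks $t_c$. Suppose that a deterministic algorithm receives $S$ bits depending on all the flows and a uniform index $c$, and makes at most $n/4$ probes. Then it probes $t_c$ in flow $c$ with probability at most $3/4$.

**Proof.** Fix a string of $S$ bits and run the algorithm on all $M$ indices in turn. At most $M/4$ flows receive more than $n$ probes. Let $X$ count the flows whose sink is among the first $n$ probes they receive.

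At any time, let $Y_c$ be the largest achievable conditional probability that flow $c$ will be counted, given the answers from that flow so far. Initially $Y_c\le1/100$. The flows remain independent given the transcript. A probe of flow $c$ changes only $Y_c$, and cannot increase it in expectation. Thus $\prod_c(1+7Y_c)$ is a supermartingale, and $\mathbb E[8^X]\le1.07^M$. It follows that $\Pr[X\ge M/4]\le2^{-M/2}$.

By a union bound, except with probability $2^{S-M/2}\le1/4$, every string succeeds on at most $M/2$ indices. ∎

Next we hide the sink in a vector field that has no zeros. For $z\in\mathbb R^d$ write $z=(z_1,z')$, and likewise $V=(V_1,V')$.

**Lemma 5 (A Field Hiding the Sink).** There are constants $\kappa\in(0,1/8]$ and $L_0\ge20$, depending only on $d$, with the following property. For each $L\ge L_0$ there is $m=O(\log L)$ with $2^m\ge L^{d-1}/\log^{O(1)}L$ such that every flow $f$ above determines an $O(1)$-Lipschitz map $V:\mathbb R^d\to[-1,1]^d$ satisfying:

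- (a) $V(z)=(1,-\mathrm{clip}(z'))$ whenever $\|z\|\ge L/5$;
- (b) $\|V(z)\|>2\kappa$ everywhere;
- (c) if $|z_1|\le L/20$, $\|V'(z)\|\le2\kappa$ and $V_1(z)>0$, then $t$ can be read off from $z$;
- (d) each value of $V$ can be computed with $O(1)$ probes.

**Proof.** Let $A=m^2\nu+1$ and $q=2^{m/(d-1)}$. Choose $m$ as the largest multiple of $d-1$ with $qA\le L/20$. Identify the hypercube with $\{0,\dots,q-1\}^{d-1}$ by grouping bits.

*Step 1: a flow between blocks.* Form a $q\times\dots\times q$ array of blocks of side $A$. The block $(y,p)$, at height $y$ above the vertex $p$, is
$$[Ay,A(y+1)]\times\big(Ap+[-\tfrac12,A-\tfrac12]^{d-1}\big).$$
The endpoints $p,p'$ of a hypercube edge differ in one coordinate, say $p_i<p'_i$. Route the flow on this edge from $(0,p)$ up to $(p_i,p)$, straight across to $(p_i,p')$, and down to $(0,p')$. Also feed one unit into $(0,0)$ from below, and send one unit from $(0,t)$ up through the top of the array.

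Every block is now balanced. The flux through any facet involves only the edges at one known vertex and whether that vertex is the sink. It is therefore at most $A$ in magnitude and is determined by one probe.

*Step 2: bounded flux.* Divide each block into unit cubes indexed by $[A]^d$. If a block facet has flux of magnitude $\phi$, send one unit through each of its unit facets with coordinates $(r,\dots,r)$, for $r\le\phi$. Connect that unit by a straight line to the diagonal cube $(r,\dots,r)$.

Each diagonal cube now has imbalance at most $2d$, and the imbalances sum to zero. Match surplus units with deficits by a fixed rule. Route each matched unit from $(r,\dots,r)$ to $(r',\dots,r')$, changing one coordinate at a time. At every step of this route, the coordinates that are not changing equal $r$ or $r'$. Since $d\ge2$, any given step is used by at most $2d$ routes. All unit cubes are now balanced, and all unit facets carry flux at most $2d+1$ in magnitude.

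*Step 3: a field without zeros.* Let $\mathcal Y=[-1,1]^d\setminus\{0\}$, which is homotopy equivalent to $S^{d-1}$. For $y\in\mathbb R^{d-1}$, define
$$\beta(y)=\big(\max\{1-4\|y\|,-1\},\ -\max\{1-2\|y\|,0\}\,y\big)\in\mathcal Y.$$
This equals $-e_1$ when $\|y\|\ge1/2$. It meets the ray through $e_1$ only at $y=0$, where $\beta'$ is locally invertible. Its degree relative to the boundary of $[-\frac12,\frac12]^{d-1}$ is thus $\pm1$. Orient the sphere so that it is $1$.

Orient each unit facet by its positive normal. For each direction and each integer $|\phi|\le2d+1$, fix a Lipschitz map from the facet to $\mathcal Y$ that has degree $\phi$ and equals $-e_1$ on the facet's boundary. Use the constant map for $\phi=0$, and use $\beta$ for upward flux $1$.

The resulting map on the boundary of a balanced unit cube has degree zero, so Hopf's theorem extends it over the cube. Uniform approximation with the boundary values fixed makes the extension Lipschitz. Only finitely many boundary patterns occur. Fixing one extension for each gives a field $U$ whose Lipschitz constant is bounded above, and whose norm is bounded below, by positive constants depending only on $d$.

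Extend $U$ by $-e_1$ to the sides of the array, by $\beta(z')$ for $z_1\le0$, and by $\beta(z'-At)$ for $z_1\ge qA$.

*Step 4: reflection and cutoff.* The field $\tilde U(z)=U(L/10-|z_1|,z')$ equals $\beta(z'-At)$ when $|z_1|\le L/20$, and equals $\beta(z')$ when $\|z\|\ge L/10$. Let $\varphi$ be a $1$-Lipschitz function with values in $[0,1]$, equal to $1$ for $\|z\|\le L/10$ and to $0$ for $\|z\|\ge L/5$. Set
$$V=\varphi\,\tilde U+(1-\varphi)\,(1,-\mathrm{clip}(z')).$$
Properties (a) and (d) hold by construction.

For the remaining properties, consider the vector $\varphi\beta(y)+(1-\varphi)(1,-\mathrm{clip}(y))$, and let $r=\|y\|$. Its last $d-1$ coordinates have norm
$$\varphi\max\{1-2r,0\}\,r+(1-\varphi)\min\{r,1\}.$$
This vanishes only if $r=0$, or if $\varphi=1$ and $r\ge1/2$. In those cases the first coordinate is $\pm1$. Compactness in $(\varphi,\min\{r,1\})$, together with Step 3, gives (b) for small $\kappa$.

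If $r\ge1/2$ and the first coordinate is positive, then $\varphi<1/2$, and the displayed norm exceeds $1/4\ge2\kappa$. A point as in (c) must therefore have $\varphi(z)=1$ and $\|z'-At\|<1/2$. This determines $t$. ∎

The next lemma converts fields into pseudo-games. From here on we measure actions and parameters in units where their range is $[0,N]$, with $N$ redefined by the lemma.

**Lemma 6 (Realization).** Let $G_i,H_i:\mathbb R^d\to\mathbb R$, for $i\in[d]$, have Lipschitz constants bounded in terms of $d$. We also allow $H_i\equiv\infty$. Put
$$v_i(x,\theta)=\min\{H_i(x),\ \theta_i-G_i(x)\}.$$
There is $N=\Theta(K)$, depending on the fields only through this Lipschitz bound, and a base pseudo-game with the following properties.

1. It satisfies Assumption 1 with $\Lambda=\Lambda_0(d)$ and has only cap constraints. It is a game if all $H_i\equiv\infty$.
2. A query can be answered with $O(1)$ evaluations of $G$ and $H$.
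3. Suppose that $v(\cdot,\theta)$ *points inward*: $v_i\ge0$ when $x_i\le1$, and $v_i\le0$ when $x_i\ge N-1$. Then every $\delta$-GNE $(a_0,x)$ of instance $\theta$ has $\|v(x,\theta)\|\le\kappa$.

**Proof.** Player $0$ has feasible interval $[0,N]$ and payoff $-\frac12(a_0-\frac1d\sum_jx_j)^2$. For player $i$, let $\hat x$ be $x$ with coordinate $i$ replaced by $da_0-\sum_{j\ne i}x_j$. This vector depends only on the other players' actions. With $\Pi$ denoting projection onto $[0,N]$, give player $i$ the payoff and feasible interval
$$(\theta_i+\hat x_i-G_i(\hat x))\,x_i-\tfrac12x_i^2,\qquad [0,\ \Pi(\hat x_i+H_i(\hat x))].$$
Dividing actions and parameters by $N$, and payoffs by $N^2$, gives claims 1 and 2.

Player $i$'s best response is $\Pi(\hat x_i+v_i(\hat x,\theta))$. At a $\delta$-GNE we have $\|\hat x-x\|\le dN\delta$. Hence $|x_i-\Pi(x_i+v_i(x,\theta))|\le C_1N\delta$ for a constant $C_1$. Take $N=\kappa K/C_1$. Then $v_i>\kappa$ would force $x_i\ge N-\kappa$, and $v_i<-\kappa$ would force $x_i\le\kappa$. Both contradict inward pointing. ∎

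Both theorems use the following layout. For $L_0\le L\le N/20$, let $\mathcal C=L\mathbb Z\cap[2L,N-3L]$, so that $|\mathcal C|\ge N/(2L)$. Each $c\in\mathcal C^d$ has a **box** $Q_c=c+[-L/4,L/4]^d$ and its own independent flow, with sink $t_c$ and field $V^c$.

For $1\le w\le L/4$, define
$$P_w(r)=y+\mathrm{clip}_w(r-y)\qquad\text{for }y\in L\mathbb Z,\ |r-y|\le L/4,$$
and interpolate linearly in between. This function is nondecreasing, $2$-Lipschitz, and within $L$ of the identity. For $y\in L\mathbb Z$,
$$|P_w(r)-y|<w\iff|r-y|<w.\tag{1}$$

**Proof of Theorem 1.** The upper bound is Lemma 1 with $\tau$ a sufficiently large multiple of $(K^d\log^{d+3}K/S)^{1-1/d}$.

For the lower bound, take $L=N/(20S^{1/d})$. We may assume $L\ge L_0$, since otherwise the claim is trivial. There are at least $10^dS\ge2S+4$ boxes. Let all $H_i\equiv\infty$. Outside the boxes, set $G_i(x)=P_1(x_i)$. For $x=c+z\in Q_c$, set
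$$G(x)=c-\big(\min\{V_1^c(z),-\mathrm{clip}(z_1)\},\ (V^c)'(z)\big).$$
By Lemma 5(a), the two formulas agree near $\partial Q_c$, so $G$ is $O(1)$-Lipschitz.

For $\theta=c$, the field $v=c-G$ points inward. Suppose that $\|v(x)\|\le\kappa$. By (1), $x$ cannot lie outside all boxes. It cannot lie in another box, where $\|v\|\ge L-1$. So $x=c+z\in Q_c$, with $\|(V^c)'(z)\|\le\kappa$ and $V^c_1(z)\ge-\kappa$. Property (b) forces $V_1^c(z)>2\kappa$, and hence $|z_1|\le\kappa$. By (c), $x$ reveals $t_c$.

Take $\eta<1/4$, choose $c$ uniformly, and fix the solver's coins by averaging. We obtain an algorithm that probes $t_c$ with probability greater than $3/4$, using $S$ bits and $O(T)$ probes. Lemma 4 gives $T=\Omega(n)=\tilde\Omega(L^{d-1})$, as required. ∎

In that construction the hard parameters are widely separated. To prove Theorem 2, we pack them closely in $k+1$ coordinates and use caps to make the other coordinates irrelevant.

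**Proof of Theorem 2.** Lemmas 1 and 2 give the upper bounds. The lower bound is trivial for $k=d-1$, so let $j=k+1\le d-1$.

*Scales.* Fix a small constant $\gamma=\gamma(d)>0$. Let $W$, and then $L$, be the largest powers of two with
$$W\le\gamma\min\{N^j/S,\ N^{(d-j)/(d-1)}\},\qquad L\le\tfrac12(WN^{d-j})^{1/d}.$$
For small $\gamma$ and large $C$ and $K$, we have $1\le W\le L/20$ and $L_0\le L\le N/20$. Moreover,
$$L^{d-1}=\Theta\big(\min\{(N^d/S)^{1-1/d},\ N^{d-j}\}\big).\tag{2}$$

*Assigning parameters to boxes.* Set $w_1=W$ and $w_i=1$ for $2\le i\le j$. The set of offsets
$$\mathcal O=\prod_{i\le j}\big(8w_i\mathbb Z\cap[0,L)\big)$$
has $L^j/(8^jW)\le|\mathcal C|^{d-j}$ elements. Select $|\mathcal O|$ points of $\mathcal C^{d-j}$ and a bijection $o$ from them to $\mathcal O$.

Extend $o$ to be constant on the cube of radius $L/4$ around each selected point. These cubes are at least $L/2$ apart, so $o$ extends further, one coordinate at a time, to a $2$-Lipschitz map $\mathbb R^{d-j}\to[0,L]^j$.

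Retain only the boxes $Q_c$ for which $c_{>j}$ is selected. Their number is
$$M=|\mathcal C|^j|\mathcal O|\ge N^j/(16^jW)\ge2S+4.$$
The points $\alpha(c)=c_{\le j}+o(c_{>j})$ are distinct elements of the lattice $\prod_{i\le j}8w_i\mathbb Z$. Define
$$\Theta_c=\big\{\theta\in[0,N]^d:\ |\theta_1-\alpha_1(c)|\le W/2,\ \ |\theta_i-\alpha_i(c)|\le\kappa\ \text{ for }2\le i\le j\big\}.$$
These sets are disjoint translates of one another. Together they occupy a fraction $MW(2\kappa)^{j-1}/N^j\ge(\kappa/8)^d$ of all parameters.

*The fields.* For $i\le j$, put $\bar G_i(x)=P_{w_i}(x_i)+o_i(x_{>j})$. Let $\psi_c(x)$ be the projection onto $[0,1]$ of
$$3-\max_{i\le j}|\bar G_i(x)-\alpha_i(c)|/w_i.$$
The functions $\psi_c$ are $O(1)$-Lipschitz and have disjoint supports. Define $G$ and $H$ as follows.

| Player | Everywhere | Outside the boxes | At $x=c+z\in Q_c$ |
|---|---|---|---|
| $i=1$ | $G_1=\bar G_1$ | $H_1=1$ | $H_1=V_1^c(z)$ |
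| $2\le i\le j$ | $H_i=\infty$ | $G_i=\bar G_i$ | $G_i=\alpha_i(c)-V_i^c(z)$ |
| $i>j$ | $G_i=-1$ | $H_i=-\sum_c\psi_c(x)\,\mathrm{clip}(x_i-c_i)$ | $H_i=V_i^c(z)$ |

On $Q_c$ we have $\bar G_i=\alpha_i(c)+\mathrm{clip}_{w_i}(z_i)$ and $\psi_c=1$. By Lemma 5(a), the formulas therefore agree near $\partial Q_c$, and the fields are $O(1)$-Lipschitz.

For $i>j$ we have $v_i=H_i$, because $\theta_i\ge0$ and $H_i\le1$. For $\theta\in\Theta_c$, the field $v$ points inward, since all $c_i$ and $\alpha_i(c)$ lie in $[2L,N-2L]$.

*Every solution reveals a sink.* Let $\theta\in\Theta_c$ and $\|v(x,\theta)\|\le\kappa$.

Suppose first that $x$ lies outside the boxes. Then $|\bar G_i(x)-\alpha_i(c)|<w_i$ for all $i\le j$, so $\psi_c(x)=1$. This gives $|x_i-c_i|\le\kappa$ for $i>j$, and hence $o(x_{>j})=o(c_{>j})$. Now (1) gives $|x_i-c_i|<w_i$ for $i\le j$. Thus $x\in Q_c$, a contradiction.

So $x=\tilde c+z$ lies in some retained box $Q_{\tilde c}$. Write $V=V^{\tilde c}(z)$. For $2\le i\le j$, we have $|\theta_i-\alpha_i(\tilde c)+V_i|\le\kappa$. The lattice spacing forces $\alpha_i(\tilde c)=\alpha_i(c)$, and then $|V_i|\le2\kappa$. For $i>j$, we have $|V_i|\le\kappa$.

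Since $V_1\ge v_1\ge-\kappa$, property (b) gives $V_1>2\kappa$. Player 1's cap is therefore inactive in the formula for $v_1$, so $|\theta_1-\bar G_1(x)|\le\kappa$. It follows that
$$|\alpha_1(\tilde c)+\mathrm{clip}_W(z_1)-\alpha_1(c)|<W.$$
This forces $\alpha_1(\tilde c)=\alpha_1(c)$. Hence $\tilde c=c$ and $|z_1|<W\le L/20$. By (c), $x$ reveals $t_c$.

*Conclusion.* Let $\eta_0=(\kappa/8)^d/5$. A solver with failure probability at most $\eta_0$ succeeds with probability at least $4/5$ when $\theta$ is uniform on $\bigcup_c\Theta_c$. By averaging, fix its coins and the position of $\theta$ within $\Theta_c$, leaving $c$ and the flows random. Lemmas 5 and 6 then give an algorithm that probes $t_c$ with probability at least $4/5$, using $S$ bits and $O(T)$ probes. Lemma 4 yields $T=\tilde\Omega(L^{d-1})$, and (2) completes the proof. ∎

**Proof of Corollary 1.** For the upper bound, apply the $O(\log K)$ bound of Theorem 2 with $K$ chosen so that $S=CK^{d-1}\log K$.

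For the lower bound, choose $K$ so that $S=K^{d-1}/C$. Theorem 2 with $k=d-2$ shows that accuracy $1/K$, or any finer accuracy, needs $\tilde\Omega(K^{1-1/d})=\tilde\Omega(S^{1/d})$ queries.

The comparison with games is an elementary volume count, for which we claim no novelty. In a game, an equilibrium lies in the relative interior of one of the $3^d$ faces of $[0,1]^d$. If $J$ is the set of free coordinates of that face, then $g_i=\theta_i$ there for all $i\in J$. Run the search of Lemma 2 within each face, using its own set $J$. The expected number of kept cubes per level is at most $(2\lambda)^{|J|}$. By Markov's inequality, $O(\log K)$ queries solve all but an $\eta$ fraction of instances. ∎
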